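# The Critical Block Size for Propagation of Chaos in Interacting Sequential Monte Carlo with Many Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interacting sequential Monte Carlo (SMC) method of Jasra, Doucet, Stephens and Holmes runs $m$ samplers of $N$ particles and then merges them. Their propagation of chaos theorem bounds the total variation distance between $q$ particles and $q$ independent draws from the target, with constants exponential in $mq$. We study this distance when $m\to\infty$ and $N=\lceil e^{cm}\rceil$, for a fixed horizon, bounded positive potentials and multinomial resampling at every step. A non-asymptotic inequality shows that the distance vanishes for $q=e^{am}$ when $a$ is below an exponent $\alpha(c)$, given by Rényi divergences of order between one and two. The distance tends to one for $a>\alpha(c)$, provided that $c$ exceeds an explicit entropy threshold and the kernels can leave a continuous parameter unchanged. Under further non-degeneracy conditions we find the critical block size, including its constant factor, and the limit of the distance uniformly in $q$. This limit is either a Weibull distribution function or a functional of a positive stable law.

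**Key words:** Sequential Monte Carlo, Propagation of chaos, Feynman-Kac formulae, High dimensions, Poisson approximation

## 1 Introduction

A basic question about an SMC algorithm is how many of its particles may be treated as an independent sample from the target. Jasra et al. (2008) address it for an algorithm in which $m$ samplers first run separately and are then combined into one population of $m$-tuples. Their Theorem 3.4 bounds the total variation distance between a block of $q$ particles and the product of the targets. The bound involves supremum norms of $mq$-fold tensor powers of the potentials, and it loses a square root at each time step. They ask whether the rate can be improved.

For a single population and a fixed model, much is known. The order $q^2/N$ and its refinements are in Del Moral (2004, Chapter 8), Del Moral et al. (2007) and Del Moral et al. (2009). Karjalainen et al. (2023) reach $q=o(N)$ under strong mixing, and Vuckovic (2026) gives Wasserstein bounds. These results do not identify the dependence on $m$, because the merged potentials are products of $m$ factors and the constants deteriorate with them.

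Product weights have been studied from another direction. Bengtsson et al. (2008) describe their collapse. Chatterjee & Diaconis (2018) show that one importance sampling step needs about $e^{\mathrm{KL}}$ samples, and Liu et al. (2019) give an error exponent for one weighted draw. Beskos et al. (2014) prove propagation of chaos for fixed blocks and fixed-dimensional marginals when the number of steps grows with the dimension. To our knowledge, the largest admissible block of whole particles has not been determined.

This article determines it in the following sense. Throughout, the potentials are bounded and positive.

* Theorem 3.1 is a bound for all $m,q,N$. With $N=e^{cm}$ it gives chaos up to $q=e^{m(\alpha(c)-o(1))}$ whenever $\alpha(c)>0$.
* Theorem 3.2 shows that $\alpha(c)$ cannot be increased. It assumes that $c$ exceeds a threshold $c_*$ and that the kernels can hold a continuous parameter fixed, as Metropolis-Hastings kernels do when they reject.
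* Theorem 3.3, the main result, replaces the bound by an asymptotic equality, uniform over $1\le q\le N$. It assumes in addition that a single time step is critical, and it excludes some boundary and lattice cases.

The proofs remove one generation at a time, as in the telescoping arguments of Del Moral (2004), but they do so for a Poisson sample from the unnormalized particle measure. The two regimes of Theorem 3.3 correspond to the Gaussian and stable regimes for sums of random exponentials (Ben Arous et al. 2005), which originate in the random energy model (Derrida 1981). The lower bounds use the birthday problem with unequal probabilities; see Camarri & Pitman (2000).

Section 2 sets up the model and Section 3 states the results. Section 4 works out an example, and Section 5 lists what remains open. All proofs are in the Appendix.

### 1.1 Notation

We write $\mu(f)=\int f\,d\mu$, $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and $E_{s:p}=E_s\times\dots\times E_p$. Bold symbols denote $m$-fold tensor products, so that $\boldsymbol\eta=\eta^{\otimes m}$ and $\mathbf h(x_1,\dots,x_m)=\prod_i h(x_i)$. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. A real random variable is *non-lattice* if it is not supported on a set of the form $a+b\mathbb Z$.

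## 2 The Particle Model

### 2.1 Feynman-Kac Flows

Fix a horizon $t$ and a merging time $1\le s\le t$. In the notation of Jasra et al. (2008), $s=n^*+1$. Sampler $i$ has an initial law $\eta_{i,0}$, Markov kernels $M_{i,n}$ and potentials $W_{i,n}$. Its flow is $\eta_{i,n+1}(f)=\eta_{i,n}(W_{i,n}M_{i,n+1}f)$.

**(A1)** For a constant $\bar W$ and all $i,n$, we have $0<W_{i,n}\le\bar W$ and $\eta_{i,n}(W_{i,n})=1$. For $n\ge s$, the space $E_n$, the law $\eta_n$, the potential $W_n$ and the kernel $M_{n+1}$ are the same for all samplers. Neither these objects nor $\bar W$ depend on $m$.

This is the setting of Section 3.2 of Jasra et al. (2008), where the potentials are bounded positive Radon-Nikodym derivatives. The target for one coordinate, from the merging time onwards, is the probability measure

$$\Pi(dx_{s:t})=\eta_s(dx_s)W_s(x_s)\prod_{n=s+1}^tM_n(x_{n-1},dx_n)W_n(x_n).$$

Its time $t$ marginal is denoted $\widehat\eta_t$. For $s\le p\le k\le t$, define $h_{k,k}=W_k$ and $h_{p,k}=W_pM_{p+1}h_{p+1,k}$, and put $h_p=h_{p,t}$. The time $p$ marginal of $\Pi$ is $h_p\eta_p$.

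### 2.2 Particle Approximation

Up to and including time $s$, the $m$ samplers are independent. Each has $N$ particles $\xi_{i,n}^j$, drawn initially from $\eta_{i,0}$. Each new particle chooses a parent with probability proportional to $W_{i,n-1}$ and moves according to $M_{i,n}$.

At time $s$ the tuples $\xi_s^j=(\xi^j_{1,s},\dots,\xi^j_{m,s})$ are formed. Thereafter whole tuples are selected according to $\mathbf W_{n-1}$ and moved according to $\mathbf M_n$. A last selection according to $\mathbf W_t$ gives $\widehat\xi_t^1,\dots,\widehat\xi_t^N$. The *line* of a tuple at time $p\ge s$ is the sequence of its ancestors at times $s,\dots,p$.

The normalizing constant estimates are

$$Z_{i,n}^N=\prod_{k<n}\frac1N\sum_jW_{i,k}(\xi_{i,k}^j)\quad(n\le s),\qquad Z_s^N=\prod_iZ_{i,s}^N,\qquad Z_{n+1}^N=\frac{Z_n^N}N\sum_j\mathbf W_n(\xi_n^j)\quad(n\ge s).$$

The quantity bounded in Theorem 3.4 of Jasra et al. (2008) is

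$$\Delta_q=\big\|\mathrm{Law}(\widehat\xi_t^1,\dots,\widehat\xi_t^q)-\widehat{\boldsymbol\eta}_t^{\otimes q}\big\|.$$

We also consider the distance $\Delta_q^{\rm line}$ between the law of the $q$ corresponding lines and $\boldsymbol\Pi^{\otimes q}$. Both distances are non-decreasing in $q$, and $\Delta_q\le\Delta_q^{\rm line}$.

## 3 Theoretical Analysis

For $s\le p\le t$ and $c\ge0$, define

$$\varphi_p(\theta)=\log\eta_p(h_p^{1+\theta}),\qquad \alpha_p(c)=\max_{0\le\theta\le1}\frac{\theta c-\varphi_p(\theta)}{1+\theta},\qquad \alpha(c)=\min_{s\le p\le t}\alpha_p(c).$$

Thus $\varphi_p(\theta)/\theta$ is the Rényi divergence of order $1+\theta$ of $h_p\eta_p$ from $\eta_p$. By Jensen's inequality, $0\le\alpha_p(c)\le c/2$.

Put $H_p(\theta)=(1+\theta)\varphi_p'(\theta)-\varphi_p(\theta)$. The derivative of the ratio defining $\alpha_p$ is $(c-H_p(\theta))/(1+\theta)^2$, and $H_p'=(1+\theta)\varphi_p''\ge0$. Hence $\alpha_p(c)>0$ exactly when $c>H_p(0)=\eta_p(h_p\log h_p)$. In that case the maximizer is $\theta=1$ if $c\ge H_p(1)$, and otherwise it is the solution of $H_p(\theta)=c$.

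### 3.1 A Bound for Any Number of Samplers

Let $v=(1+s\bar W^{t+1}/N)^m-1$. This is $O(m/N)$ when $m\le N$.

**Theorem 3.1.** *Assume (A1). For all $m\ge1$, $1\le q\le N$, $\lambda\ge2q$ and $z_s,\dots,z_t>0$,*

$$\Delta_q^{\rm line}\le e^{-\lambda/8}+3\lambda^2v+\sum_{p=s}^t\Big\{\mathbb P(Z_p^N>z_p)+3\lambda\,\boldsymbol\Pi\big(\min\{1,\lambda z_p\mathbf h_p/N\}\big)\Big\}.$$

*In particular, if $N\ge e^{cm}$, then*

$$\Delta_q^{\rm line}\le e^{-\lambda/8}+3\lambda^2v+4\lambda\sum_{p=s}^te^{-m\alpha_p(c)}.$$

*Remark.* For fixed $m$, the choices $z_p=\bar W^{mp}$ and $\lambda=2q+8\log N$ give $O((q+\log N)^2/N)$. This improves the rate of Jasra et al. (2008), and for $q\ge\log N$ it is the order known for a single population. What is new is the dependence on $m$, which the next two results show to be sharp.

### 3.2 The Size of Chaos

Define

$$K_{p,k}=\eta_p(h_{p,k}\log h_{p,k}),\qquad c_*=\max_{s\le p\le k\le t}K_{p,k}.$$

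A lower bound on $\Delta_q$ requires that common ancestry at a time $p$ can be seen at time $t$.

**(A2)** at time $p$: there are measurable functions $V:E_t\to\mathbb R$ and $V':E_p\to\mathbb R$ such that $V$ has an atomless law under $\widehat\eta_t$ and $\Pi\{V(x_t)=V'(x_p)\}>0$.

For instance, (A2) holds if some parameter has a continuous distribution under the target, and the moves after time $p$ leave it unchanged with positive probability. For $p=t$ it asks only for the function $V$.

**Theorem 3.2.** *Assume (A1). Let $N=\lceil e^{cm}\rceil$ with $c>0$, and let $q\le N$ satisfy $m^{-1}\log q\to a$.*

*(i) If $a<\alpha(c)$, then $\Delta_q\le\Delta_q^{\rm line}\le e^{-m(\alpha(c)-a-o(1))}$.*

*(ii) Suppose that $c>c_*$ and that (A2) holds at some time attaining the minimum in $\alpha(c)$. Then $\alpha(c)>0$, and $\Delta_q\to1$ if $a>\alpha(c)$.*

*Remark.* The condition $c>c_*$ is essentially the requirement that the algorithm work at all intermediate times. Suppose that $c<c_*$ and that $c$ is none of the numbers $K_{p,k}$. Then at some horizon $k\le t$, the line of a single selected particle is asymptotically singular to its target. This follows from the argument of Chatterjee & Diaconis (2018), and we include the details after the proof of the theorem.

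### 3.3 The Critical Window

For $\theta\in(0,1]$ and $\Lambda>0$, let $S$ be the positive random variable with

$$\mathbb E\,e^{-rS}=\exp\{-(1+\theta)\Lambda r^\theta/\theta\},\qquad r\ge0,$$

and put

$$F_\theta(\Lambda)=1-\mathbb E\min\{1,e^{\Lambda/\theta-S}\}.$$

For $\theta=1$ we have $S=2\Lambda$, so $F_1(\Lambda)=1-e^{-\Lambda}$. For $\theta<1$, the variable $S$ is $\theta$-stable. Since $\mathbb E e^{\Lambda/\theta-S}=e^{-\Lambda}$ and $\mathbb P(S<\Lambda/\theta)>0$, we then have $F_\theta(\Lambda)>1-e^{-\Lambda}$.

**Theorem 3.3.** *Assume (A1), and let $N=\lceil e^{cm}\rceil$ with $c>c_*$. Suppose that the minimum in $\alpha=\alpha(c)$ is attained at a single time $p$, that (A2) holds at $p$, and that $h_p$ is not $\eta_p$-almost surely constant. Consider the following two cases.*

*(a) $c>H_p(1)$. Put $\theta=1$ and $q_m=\sqrt2\,e^{m\alpha}$.*

*(b) $c<H_p(1)$ and $\log h_p$ is non-lattice under $\eta_p$. Let $\theta\in(0,1)$ solve $H_p(\theta)=c$, and put*

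$$q_m=e^{m\alpha}\left(\frac{(1+\theta)\sqrt{2\pi m\,\varphi_p''(\theta)}}{\Gamma(1-\theta)}\right)^{1/(1+\theta)}.$$

*In either case let $\Lambda_q=(q/q_m)^{1+\theta}$. Then, uniformly over $1\le q\le N$,*

$$\Delta_q^{\rm line}=F_\theta(\Lambda_q)+o(1)$$

*and*

$$\Delta_q=\begin{cases}F_\theta(\Lambda_q)+o(1)&\text{if $h_p(x_p)$ is $\Pi$-almost surely a function of $x_t$,}\\[2pt] 1-e^{-\Lambda_q}+o(1)&\text{otherwise.}\end{cases}$$

*Remark.* In the window $q\asymp q_m$, the number of time $p$ particles with at least two descendants in the block is asymptotically Poisson with mean $\Lambda_q$. In case (a) this is the only detectable defect. In case (b) there is a second one: the block contains too few unrelated lines of large weight. The stable law measures this deficit. It disappears from $\Delta_q$ once the later moves prevent the weight from being read off the final state.

## 4 Example: Tempering Followed by Metropolis Moves

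Let the samplers before the merge be arbitrary, subject to (A1). Take $\eta_s=\mathcal N(0,1)$ and $W_s(x)=\sqrt2e^{-x^2/2}$, so that the new target is $\mathcal N(0,1/2)$. For $s<n\le t$, let $W_n=1$ and let $M_n$ be a Gaussian random walk Metropolis kernel for that target.

Then $h_s=W_s$, and $h_n=1$ for $n>s$. The unique critical time is $p=s$, and (A2) holds with $V(x)=V'(x)=x$. Direct integration gives

$$\varphi_s(\theta)=\frac{1+\theta}2\log2-\frac12\log(2+\theta),\qquad H_s(\theta)=\frac12\log(2+\theta)-\frac{1+\theta}{2(2+\theta)}.$$

Thus $c_*=H_s(0)\approx0.097$, $\varphi_s(1)\approx0.144$ and $H_s(1)\approx0.216$.

For $c>H_s(1)$ we are in case (a), with $\alpha=(c-\varphi_s(1))/2$. For $c=H_s(\theta)$ with $0<\theta<1$ we are in case (b), with

$$\alpha=\frac12\log\Big(1+\frac\theta2\Big)-\frac\theta{2(2+\theta)}.$$

When $c_*<c<\varphi_s(1)$, the ratio $\boldsymbol\eta_s(\mathbf h_s^2)/N$ diverges, so a second moment criterion gives nothing even for $q=1$. Nevertheless, exponentially large blocks are asymptotically independent and exact.

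In case (b), the limit of $\Delta_q$ is $F_\theta(\Lambda_q)$ if $t=s$, and $1-e^{-\Lambda_q}$ if $t>s$. The first Metropolis move therefore lowers the limiting distance. Any further fixed number of moves changes neither the limit nor $q_m$.

## 5 Discussion

Under the conditions of Theorem 3.3, the distance considered by Jasra et al. (2008) is known up to $o(1)$ for every block size. Several cases are not settled here. For $c\le c_*$, or when (A2) fails, we have only the upper bounds for $\Delta_q$. The window is not described when two times are critical, when $c=H_p(1)$, or in the lattice version of case (b). We do not claim that the decay rate in Theorem 3.2(i) is optimal. Finally, like the theorem they improve, our results concern multinomial resampling at every step.

## A Proofs

### A.1 Poisson Replacement

For a finite measure $\zeta$, let $\mathrm{Poi}(\zeta)=e^{-\zeta(1)}\sum_{k\ge0}\zeta^{\otimes k}/k!$, a law on finite sequences. It is the law of a Poisson process of intensity $\zeta$, listed in uniformly random order. We use the standard superposition and thinning properties. The Hellinger affinity of two such laws is $\exp\{-\frac12\int(\sqrt{d\zeta}-\sqrt{d\zeta'})^2\}$, so

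$$\|\mathrm{Poi}(\zeta)-\mathrm{Poi}(\zeta')\|^2\le\int\big(\sqrt{d\zeta}-\sqrt{d\zeta'}\big)^2.\tag{A.1}$$

Put $\psi(u)=\min\{u,u^2\}$.

**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_N$ be i.i.d. random finite measures. Suppose that $U=\zeta_1(1)$ has finite mean, and put $\zeta=\sum_j\zeta_j$. For any measurable $g$ with values in $[0,1]$, both*

$$\|\mathbb E\,\mathrm{Poi}(\zeta)-\mathrm{Poi}(\mathbb E\zeta)\|\qquad\text{and}\qquad\mathbb P\big(|\zeta(g)-\mathbb E\zeta(g)|>2\big)$$

*are at most $3N\,\mathbb E\psi(U)$.*

*Proof.* For a measure $\mu$ of mass $u$, let $\sigma(\mu)$ be the signed measure that gives mass $1-u$ to the empty sequence and equals $\mu$ on sequences of length one. The total mass of $|\mathrm{Poi}(\mu)-\sigma(\mu)|$ is

$$(e^{-u}-1+u)+u(1-e^{-u})+(1-e^{-u}-ue^{-u})=2u(1-e^{-u})\le2\psi(u).$$

Since $\sigma$ is affine,

$$\|\mathbb E\,\mathrm{Poi}(\zeta_1)-\mathrm{Poi}(\mathbb E\zeta_1)\|\le\mathbb E\psi(U)+\psi(\mathbb EU).$$

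The convex function $u^2/(1+u)$ lies between $\psi/2$ and $\psi$, so $\psi(\mathbb EU)\le2\mathbb E\psi(U)$. Superposing $N$ independent copies proves the first bound.

For the second, split each $\zeta_j(g)$ according to whether $\zeta_j(1)\le1$. Apply Chebyshev's inequality to the centred sum of the first parts and Markov's inequality to that of the second parts. The probability is at most $N\mathbb E[U^2;U\le1]+2N\mathbb E[U;U>1]$. □

We now construct a martingale of measures on $(E_{s:t})^m$. Let $\mathcal F_n$ contain all particles and parent choices up to time $n$. Let $P_p(x_{s:p},\cdot)$ be the conditional law of $\Pi$ given $x_{s:p}$. It continues the path with the kernels $M_n(x,dy)h_n(y)/M_nh_n(x)$. Writing $X_p^j$ for the line of $\xi_p^j$, define

$$\mathfrak M_p=\frac{Z_p^N}N\sum_{j=1}^N\mathbf h_p(\xi_p^j)\,\mathbf P_p(X_p^j,\cdot),\qquad s\le p\le t.$$

The final selected lines are conditionally i.i.d. with law $\mathfrak M_t/Y$, where $Y=\mathfrak M_t(1)=Z_{t+1}^N$.

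Given $\mathcal F_{p-1}$, the factor $Z_p^N$ is known and the $N$ summands are i.i.d. For $p>s$, the probability of choosing parent $l$, multiplied by $Z_p^N$, is $Z_{p-1}^N\mathbf W_{p-1}(\xi_{p-1}^l)/N$. Hence $\mathbb E[\mathfrak M_p|\mathcal F_{p-1}]=\mathfrak M_{p-1}$.

For the earlier times, set $R_{i,s}(x,\cdot)=h_s(x)P_s(x,\cdot)$ and $R_{i,n}=W_{i,n}M_{i,n+1}R_{i,n+1}$, and define

$$\mathfrak m_{i,n}=\frac{Z_{i,n}^N}N\sum_jR_{i,n}(\xi_{i,n}^j,\cdot),\qquad0\le n<s.$$

By the same calculation, these are $m$ independent martingales in $n$, each with mean $\Pi$. Moreover,

$$\mathfrak M_{s-1}:=\mathbb E[\mathfrak M_s|\mathcal F_{s-1}]=\bigotimes_{i=1}^m\mathfrak m_{i,s-1}.$$

It follows that $\mathbb E\mathfrak M_p=\boldsymbol\Pi$. As $\mathbf h_p>0$, we recover the unbiasedness identity

$$\mathbb E[Z_p^Nf(\xi_p^1)]=\boldsymbol\eta_p(f),\qquad f\ge0.\tag{A.2}$$

Write $\mathcal L_p^\lambda=\mathbb E\,\mathrm{Poi}(\lambda\mathfrak M_p)$.

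**Lemma A.2.** *Let $\lambda,z>0$, and let $g$ take values in $[0,1]$.*

*(i) $\|\mathcal L_{s-1}^\lambda-\mathrm{Poi}(\lambda\boldsymbol\Pi)\|\le3\lambda^2v$ and $\mathrm{Var}\,\mathfrak M_{s-1}(g)\le v$.*

*(ii) For $s\le p\le t$, both $\|\mathcal L_p^\lambda-\mathcal L_{p-1}^\lambda\|$ and $\mathbb P(\lambda|\mathfrak M_p(g)-\mathfrak M_{p-1}(g)|>2)$ are at most*

$$\mathbb P(Z_p^N>z)+3\lambda\,\boldsymbol\Pi\big(\min\{1,\lambda z\mathbf h_p/N\}\big).$$

*If $N\ge e^{cm}$, this is at most $4\lambda e^{-m\alpha_p(c)}$ for $z=e^{m\alpha_p(c)}/\lambda$.*

*Proof.* (i) The variable $D_{i,n}=Z_{i,n}^NR_{i,n}(\xi_{i,n}^1,1)$ has mean one and is bounded by $\bar W^{t+1}$. Therefore $\mathbb ED_{i,n}^2\le\bar W^{t+1}$. Put $b=s\bar W^{t+1}$. By orthogonality of martingale increments, $Y_i=\mathfrak m_{i,s-1}(1)$ satisfies $\mathbb EY_i^2\le1+b/N$.

Reveal the samplers one after another, and each of them one generation at a time. This gives a martingale from $\boldsymbol\Pi$ to $\mathfrak M_{s-1}$, whose value at step $(i,n)$ is

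$$\mathfrak m_{1,s-1}\otimes\dots\otimes\mathfrak m_{i-1,s-1}\otimes\mathfrak m_{i,n}\otimes\Pi^{\otimes(m-i)}.$$

Given the previous steps, this is a sum of $N$ i.i.d. measures, the first of which has mass $Y_1\cdots Y_{i-1}D_{i,n}/N$. We have

$$\sum_{i=1}^m\sum_{n<s}N\,\mathbb E\big[(Y_1\cdots Y_{i-1}D_{i,n}/N)^2\big]\le\sum_{i=1}^m\Big(1+\frac bN\Big)^{i-1}\frac bN=v.$$

Lemma A.1, applied conditionally at each step with $\psi(u)\le u^2$, gives the first claim. Orthogonality of increments gives the second.

(ii) Apply Lemma A.1 conditionally on $\mathcal F_{p-1}$, with $U=\lambda Z_p^N\mathbf h_p(\xi_p^1)/N$. On $\{Z_p^N\le z\}$,

$$N\psi(U)\le\lambda Z_p^N\mathbf h_p(\xi_p^1)\min\{1,\lambda z\mathbf h_p(\xi_p^1)/N\}.$$

Take expectations using (A.2), and use the trivial bound one on the complement.

For the last claim, let $\theta$ attain $\alpha_p=\alpha_p(c)$. Markov's inequality gives $\mathbb P(Z_p^N>z)\le1/z=\lambda e^{-m\alpha_p}$. Since $\min\{1,y\}\le y^\theta$, the second term is at most

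$$3\lambda e^{m(\theta\alpha_p-\theta c+\varphi_p(\theta))}=3\lambda e^{-m\alpha_p}.\qquad\square$$

*Proof of Theorem 3.1.* Extend the final selection to an infinite conditionally i.i.d. sequence of lines $\widehat X^1,\widehat X^2,\dots$. Given $\mathcal F_t$, let $J$ be an independent Poisson variable with mean $\lambda Y$. Then $(\widehat X^1,\dots,\widehat X^J)$ has law $\mathcal L_t^\lambda$. For any measurable $A$,

$$\mathbb P(\widehat X^{1:q}\in A)\le\mathbb P(J<q\text{ or }\widehat X^{1:q}\in A).$$

The event on the right is determined by $(\widehat X^1,\dots,\widehat X^J)$. Comparing with its probability under $\mathrm{Poi}(\lambda\boldsymbol\Pi)$ gives

$$\Delta_q^{\rm line}\le\|\mathcal L_t^\lambda-\mathrm{Poi}(\lambda\boldsymbol\Pi)\|+\mathbb P(J_\lambda<q),\tag{A.3}$$

where $J_\lambda$ is Poisson with mean $\lambda$. For $\lambda\ge2q$, Chernoff's bound shows that the last term is at most $e^{-\lambda/8}$. Now sum the bounds of Lemma A.2. □

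The inequality (A.3) also holds for $\Delta_q$, with both point processes projected to time $t$.

**Lemma A.3.** *Let $N=\lceil e^{cm}\rceil$ with $c>0$.*

*(i) Let $s-1\le k\le t$. Suppose that $\limsup m^{-1}\log\lambda$ is smaller than $c/2$ and than $\alpha_p(c)$ for every $s\le p\le k$. Then $\|\mathcal L_k^\lambda-\mathrm{Poi}(\lambda\boldsymbol\Pi)\|\to0$. Also, $\lambda(\mathfrak M_k(g_m)-\boldsymbol\Pi(g_m))$ is tight for any functions $g_m$ with values in $[0,1]$.*

*(ii) If $c>c_*$, then $\alpha(c)>0$ and $Z_p^N\to1$ in probability for $s\le p\le t+1$.*

*Proof.* Part (i) follows from Lemma A.2 and $v=O(m/N)$.

For (ii), apply Lemma A.2(i) with $g=1$ and with all potentials from time $s$ onwards replaced by one. This gives $\mathrm{Var}\,Z_s^N\le v$.

Next consider the model with horizon $k\in\{s,\dots,t\}$. Its exponent is positive, because $c>K_{j,k}$ for all $s\le j\le k$. Part (i) for this model, with $g_m=1$ and $\lambda=e^{\varepsilon m}$ for small $\varepsilon>0$, gives $Z_{k+1}^N\to1$. □

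### A.2 The Size of Chaos

Once $p$ is fixed, we drop it from $\varphi_p$ and $H_p$. Define the tilted law

$$\Pi_\theta=h_p^\theta e^{-\varphi(\theta)}\Pi.$$

It is equivalent to $\Pi$. Under $\Pi_\theta$, the variable $\log h_p$ has mean $\varphi'(\theta)$ and variance $\varphi''(\theta)$. The relative entropy of $\Pi_\theta$ with respect to $\Pi$ is $I(\theta)=\theta\varphi'(\theta)-\varphi(\theta)$. A direct calculation gives

$$\frac{\theta c-\varphi(\theta)}{1+\theta}=I(\theta)+\frac\theta{1+\theta}\big(c-H(\theta)\big).\tag{A.4}$$

Coordinate $i$ of a line is called *held* if $V(x_{i,t})=V'(x_{i,p})$. A collection of lines has a *tie* if two of its members have the same value of $V(x_{i,t})$ for some $i$. Ties depend only on the time $t$ states. By (A2), they have probability zero under independent sampling from $\boldsymbol\Pi$.

*Proof of Theorem 3.2.* For (i), take $\lambda=2q+8cm$ in Theorem 3.1 and use $\alpha(c)\le c/2$.

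For (ii), let $p$ be a minimizing time at which (A2) holds, and write $\alpha=\alpha(c)$. Lemma A.3 gives $\alpha>0$. Let $\theta\in(0,1]$ be the maximizer for $\alpha_p$. Either $\theta=1$ and $c\ge H(1)$, or $H(\theta)=c$. In both cases (A.4) gives

$$\alpha=I(\theta)+\tfrac12(c-H(\theta)),\qquad c-H(\theta)\ge0.$$

The function $I$ is strictly increasing unless $h_p$ is constant, in which case $I=0$. We may therefore choose $\vartheta<\theta$ close to $\theta$, and then $\varepsilon>0$, such that

$$I(\vartheta)+2\varepsilon<\alpha,\qquad2I(\vartheta)+c-H(\vartheta)+5\varepsilon<2a.\tag{A.5}$$

Let $T$ be the set of lines which have at least one held coordinate and satisfy $|m^{-1}\log\mathbf h_p-\varphi'(\vartheta)|\le\varepsilon$. By (A2) and the law of large numbers, $\boldsymbol\Pi_\vartheta(T)\to1$. Changing measure, we obtain $\boldsymbol\Pi(T)\ge\frac12e^{-m(I(\vartheta)+\varepsilon)}$ for large $m$.

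Apply Lemma A.3 with $g_m=1_T$ and $\lambda=e^{m(I(\vartheta)+2\varepsilon)}$. It shows that, w.h.p.,

$$\mathfrak M_t(T)/Y\ge\tfrac14e^{-m(I(\vartheta)+\varepsilon)}.\tag{A.6}$$

Let $B$ be the number of time $p$ tuples with $\mathbf h_p\ge e^{m(\varphi'(\vartheta)-\varepsilon)}$. By (A.2) and Markov's inequality for $\mathbf h_p^{1+\vartheta}$,

$$\mathbb E[Z_p^NB]\le Ne^{-m(H(\vartheta)-2\varepsilon)}.$$

Since $Z_p^N\to1$, we have $B\le e^{m(c-H(\vartheta)+3\varepsilon)}$ w.h.p.

Label each selected line in $T$ by the index of its time $p$ ancestor and by its first held coordinate. There are at most $mB$ possible labels, and two draws with the same label form a tie. Let $r_l$ be the probability of label $l$ for one draw, given $\mathcal F_t$, and put $\kappa=\sum_lr_l^2$. The Cauchy-Schwarz inequality gives

$$\kappa\ge\frac{(\mathfrak M_t(T)/Y)^2}{mB}.$$

By (A.5) and (A.6), $q^2\kappa\to\infty$ in probability.

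Among $q$ draws, the number of pairs with equal labels has conditional mean $\binom q2\kappa$. Its conditional variance is at most

$$\binom q2\kappa+q^3\sum_lr_l^3\le\binom q2\kappa+(q^2\kappa)^{3/2}.$$

By Chebyshev's inequality there is a tie w.h.p., so $\Delta_q\to1$. □

To justify the remark after Theorem 3.2, let $k$ be the first horizon for which $K_{j,k}>c$ for some $j$. Lemma A.3, applied to the earlier horizons, gives $Z_j^N\to1$. By (A.2) and Markov's inequality, for each $\varepsilon>0$, w.h.p. every time $j$ tuple has $\mathbf h_{j,k}\le e^{m(c+\varepsilon)}$. Under the target at horizon $k$, however, $m^{-1}\log\mathbf h_{j,k}\to K_{j,k}>c$ in probability.

### A.3 The Critical Window

*Proof of Theorem 3.3.* In both cases $0<\alpha<c/2$. For Steps 1–4, fix a sequence $\lambda$ with $\lambda/q_m\to x\in(0,\infty)$. Put

$$\Lambda=x^{1+\theta},\qquad u=\lambda\mathbf h_p/N,\qquad\chi(y)=1-e^{-y}-ye^{-y}.$$

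Note that $\chi(y)\le\min\{1,y^2\}\le\psi(y)$.

**Step 1: three limits.** Define $\nu_m(f)=N\boldsymbol\eta_p(f(u))=\lambda\boldsymbol\Pi(f(u)/u)$. We claim that, for every $r>0$,

$$\nu_m(\psi)=O(1),\qquad\nu_m(\chi)\to\Lambda,\qquad\lambda\boldsymbol\Pi(1-e^{-ru})\to(1+\theta)\Lambda r^\theta/\theta.\tag{A.7}$$

The last quantity is $\nu_m(f)$ for $f(y)=y(1-e^{-ry})$. Changing measure gives

$$\nu_m(f)=A_m\boldsymbol\Pi_\theta\big(f(u)u^{-1-\theta}\big),$$

where

$$A_m=\lambda^{1+\theta}N^{-\theta}e^{m\varphi(\theta)}\sim(\lambda e^{-m\alpha})^{1+\theta}=O(\sqrt m).$$

Under $\boldsymbol\Pi_\theta$, the variable $\log u$ is a constant plus a sum of $m$ i.i.d. terms. Its mean is

$$\log(\lambda e^{-m\alpha})+m\,\frac{H(\theta)-c}{1+\theta}+o(1).$$

In case (a), $A_m\to2\Lambda$, and $u\to0$ in $\boldsymbol\Pi_1$-probability because $H(1)<c$. For each of the three functions $f$, the ratio $f(y)/y^2$ is bounded. Its limits at zero are $1$, $1/2$ and $r$ respectively, which proves (A.7).

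In case (b), the mean of $\log u$ is $O(\log m)$. We use the local limit theorem of Stone (1965). It states that if $\Sigma_m$ is a sum of $m$ i.i.d. centred non-lattice variables of variance $\sigma^2\in(0,\infty)$, then for every $\delta>0$,

$$\sup_y\Big|\sqrt{2\pi m\sigma^2}\;\mathbb P\big(\Sigma_m\in[y,y+\delta)\big)-\delta e^{-y^2/(2m\sigma^2)}\Big|\to0.$$

By Riemann sums, $\sqrt{2\pi m\sigma^2}\,\mathbb E\,G(\Sigma_m+y_m)\to\int G$ whenever $y_m=o(\sqrt m)$ and $G$ is continuous with exponentially decaying tails.

For continuous $f$ with $|f|\le C\psi$, the function $G(y)=f(e^y)e^{-(1+\theta)y}$ is of this kind, since $0<\theta<1$. The definition of $q_m$ then gives

$$\nu_m(f)\to\frac{(1+\theta)\Lambda}{\Gamma(1-\theta)}\int_0^\infty f(y)y^{-2-\theta}\,dy.$$

Integration by parts shows that the integral equals $\Gamma(1-\theta)/(1+\theta)$ for $f=\chi$. It equals $\Gamma(1-\theta)r^\theta/\theta$ for $f(y)=y(1-e^{-ry})$. This proves (A.7).

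**Step 2: families at time $p$.** Since $\alpha_j(c)>\alpha$ for $j>p$, Lemma A.2 gives $\|\mathcal L_t^\lambda-\mathcal L_p^\lambda\|\to0$.

Write $Z=Z_p^N$. Let $\mathsf G$ be $Z$ times the conditional law of $X_p^1$ given $\mathcal F_{p-1}$, so that

$$\mathfrak M_{p-1}=\int\mathsf G(dX)\,\mathbf h_p(X)\,\mathbf P_p(X,\cdot).$$

Given $\mathcal F_{p-1}$, a sample from $\mathrm{Poi}(\lambda\mathfrak M_p)$ is the superposition of $N$ i.i.d. *families*. Each family has an ancestor $X\sim\mathsf G/Z$. It consists of a Poisson number of points, with mean $Zu(X)$, drawn independently from $\mathbf P_p(X,\cdot)$.

A family is non-empty with probability $\pi_0\le\mathsf G(u)=\lambda\mathfrak M_{p-1}(1)/N$. The inequality of Le Cam (1960) states that the binomial law with parameters $(N,\pi_0)$ is within $N\pi_0^2$ in total variation of the Poisson law with the same mean. Here $N\pi_0^2\to0$ in probability, because $\alpha<c/2$ and $\mathbb E\mathfrak M_{p-1}(1)=1$. We may therefore take the number of non-empty families to be Poisson.

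After this replacement, the families split into two conditionally independent parts.

* The families of size one form a Poisson process with intensity $\lambda e^{-Zu}\mathfrak M_{p-1}$.
* The number of larger families is Poisson with mean $\Lambda'=NZ^{-1}\mathsf G(\chi(Zu))$.

**Step 3: removing the earlier randomness.** By Lemma A.3, $Z\to1$ in probability, so we may work on $\{1/2\le Z\le2\}$. On this event the mean value theorem gives, with an absolute constant $C$,

$$(e^{-Zu/2}-e^{-u/2})^2\le C(Z-1)^2\min\{1,u\},\qquad|Z^{-1}\chi(Zu)-\chi(u)|\le C|Z-1|\psi(u).\tag{A.8}$$

The variable $N\mathsf G(\psi(u))=\lambda\mathfrak M_{p-1}(\min\{1,u\})$ has mean $\nu_m(\psi)=O(1)$, so it is tight.

By (A.1) and the first bound in (A.8), we may replace the intensity of the single points by $\lambda e^{-u}\mathfrak M_{p-1}$. The error tends to zero in probability.

By the second bound, $\Lambda'-\lambda\mathfrak M_{p-1}(\chi(u)/u)\to0$ in probability. We have $\alpha_j(c)>\alpha$ for $j<p$, and $\alpha<c/2$. Hence Lemma A.3(i) applies with $k=p-1$ and intensity $\lambda e^{\varepsilon m}$, for small $\varepsilon>0$. Taking $g_m=\chi(u)/u$ gives

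$$\lambda\mathfrak M_{p-1}(\chi(u)/u)-\nu_m(\chi)\to0$$

in probability. Thus $\Lambda'\to\Lambda$ in probability.

The law $\mathbb E\,\mathrm{Poi}(\lambda e^{-u}\mathfrak M_{p-1})$ is obtained from $\mathcal L_{p-1}^\lambda$ by keeping each point independently with probability $e^{-u}$. By Lemma A.3(i), it is within $o(1)$ of $\mathrm{Poi}(\lambda e^{-u}\boldsymbol\Pi)$.

Next we show that the larger families produce ties. Let $\rho(x_p)$ be the conditional probability under $\Pi$, given $x_p$, that the coordinate is held. Given their ancestor, two members of a family have no common held coordinate with probability $\prod_i(1-\rho(x_{i,p})^2)$. Use $\chi(y)\le y^{1+\theta}$ and (A.2). On $\{Z\le2\}$, the expected number of larger families without a tie is then at most

$$2A_m\,\big(\Pi_\theta(1-\rho^2)\big)^m.$$

This tends to zero, because (A2) gives $\Pi_\theta(\rho^2)>0$.

All the conditional total variation errors above are bounded, so they also tend to zero in mean. We have proved that

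$$\mathcal L_t^\lambda=e^{-\Lambda}\,\mathrm{Poi}(\lambda e^{-u}\boldsymbol\Pi)+\tau_m+o(1)\tag{A.9}$$

in variation norm. Here $\tau_m$ is a non-negative measure carried by configurations with a tie. Its mass necessarily tends to $1-e^{-\Lambda}$.

**Step 4: the distances for Poisson samples.** Let $d^{\rm line}(\lambda)=\|\mathcal L_t^\lambda-\mathrm{Poi}(\lambda\boldsymbol\Pi)\|$. Let $d(\lambda)$ be the same distance after projection to time $t$.

The measure $\tau_m$ is singular to $\mathrm{Poi}(\lambda\boldsymbol\Pi)$. The first term in (A.9) has density

$$L_m=\exp\{-\Lambda+\lambda\boldsymbol\Pi(1-e^{-u})-S_m\}$$

with respect to $\mathrm{Poi}(\lambda\boldsymbol\Pi)$, where $S_m$ is the sum of $u$ over the points. Under that law,

$$\mathbb Ee^{-rS_m}=\exp\{-\lambda\boldsymbol\Pi(1-e^{-ru})\}.$$

By (A.7), $S_m$ converges in law to $S$, and $L_m$ converges in law to $e^{\Lambda/\theta-S}$. Consequently,

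$$d^{\rm line}(\lambda)=1-\mathbb E\min\{1,L_m\}+o(1)\to F_\theta(\Lambda).$$

If $h_p(x_p)$ is a function of $x_t$, then $L_m$ and the tie event are both determined by the projected configuration. So $d(\lambda)$ has the same limit.

Suppose instead that $h_p(x_p)$ is not a function of $x_t$. In case (a), the ties give

$$1-e^{-\Lambda}-o(1)\le d(\lambda)\le d^{\rm line}(\lambda)\to1-e^{-\Lambda}.$$

In case (b), the projection of $\mathrm{Poi}(\lambda e^{-u}\boldsymbol\Pi)$ is $\mathrm{Poi}(\lambda(1-g)\widehat{\boldsymbol\eta}_t)$, where $g=\boldsymbol\Pi(1-e^{-u}\mid x_t)$. Let $\ell=\Pi(h_p^\theta e^{-\varphi(\theta)}\mid x_t)$, which is bounded. Since $1-e^{-u}\le\min\{1,u^\theta\}$, we have $g\le\min\{1,A_m\boldsymbol\ell/\lambda\}$. Hence, for $0<r\le1$,

$$\lambda\widehat{\boldsymbol\eta}_t(g^2)\le A_m^{1+r}\lambda^{-r}\,\widehat\eta_t(\ell^{1+r})^m.\tag{A.10}$$

As $r\downarrow0$, we have $r^{-1}\log\widehat\eta_t(\ell^{1+r})\to\widehat\eta_t(\ell\log\ell)$. The conditional Jensen inequality is strict here, because $h_p^\theta$ is not a function of $x_t$. It gives

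$$\widehat\eta_t(\ell\log\ell)<I(\theta)=\alpha,$$

where the equality follows from (A.4) and $H(\theta)=c$. Since $\lambda=e^{m\alpha+o(m)}$, the right side of (A.10) tends to zero for small $r$.

By (A.1) and $(1-\sqrt{1-g})^2\le g^2$, the law $\mathrm{Poi}(\lambda(1-g)\widehat{\boldsymbol\eta}_t)$ is within $o(1)$ of $\mathrm{Poi}(\lambda\widehat{\boldsymbol\eta}_t)$. Projecting (A.9) now gives $d(\lambda)\to1-e^{-\Lambda}$.

**Step 5: return to a fixed block size.** Let $q/q_m\to x\in(0,\infty)$, and put $\lambda_\pm=q\pm q^{2/3}$. Step 4 applies to both sequences, with the same $\Lambda$. From (A.3),

$$\Delta_q^{\rm line}\le d^{\rm line}(\lambda_+)+o(1).$$

For the reverse inequality, write $\lambda=\lambda_-$. Lemma A.3(i), with intensity $\lambda^{3/4}$, shows that $\lambda^{3/4}(Y-1)$ is tight. By (A.1), replacing the number $J$ of draws by an independent $J_\lambda$ changes the law by at most

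$$\mathbb E\min\{1,\sqrt\lambda\,|Y-1|\}\to0.$$

The law of $(\widehat X^1,\dots,\widehat X^{J_\lambda})$ is within $\Delta_q^{\rm line}+\mathbb P(J_\lambda>q)$ of $\mathrm{Poi}(\lambda\boldsymbol\Pi)$. Hence

$$d^{\rm line}(\lambda_-)\le\Delta_q^{\rm line}+o(1).$$

Both inequalities hold equally for $d$ and $\Delta_q$. This proves the stated limits for every $x\in(0,\infty)$.

Finally, the distances take values in $[0,1]$ and are non-decreasing in $q$. Their limits are continuous in $x$, tend to zero as $x\downarrow0$, and tend to one as $x\to\infty$. The convergence is therefore uniform over $1\le q\le N$. □

## References

Ben Arous, G., Bogachev, L. V. & Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Relat. Fields*, **132**, 579–612.

Bengtsson, T., Bickel, P. & Li, B. (2008). Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. arXiv:0805.3034.

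Beskos, A., Crisan, D., Jasra, A. & Whiteley, N. (2014). Error bounds and normalising constants for sequential Monte Carlo samplers in high dimensions. *Adv. Appl. Probab.*, **46**, 279–306.

Camarri, M. & Pitman, J. (2000). Limit distributions and random trees derived from the birthday problem with unequal probabilities. *Electron. J. Probab.*, **5**, no. 2.

Chatterjee, S. & Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*, **28**, 1099–1135.

Del Moral, P. (2004). *Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer: New York.

Del Moral, P., Doucet, A. & Peters, G. W. (2007). Sharp propagation of chaos estimates for Feynman-Kac particle models. *Theory Probab. Appl.*, **51**, 459–485.

Del Moral, P., Patras, F. & Rubenthaler, S. (2009). Tree based functional expansions for Feynman-Kac particle models. *Ann. Appl. Probab.*, **19**, 778–825.

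Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, **24**, 2613–2626.

Jasra, A., Doucet, A., Stephens, D. A. & Holmes, C. C. (2008). Interacting sequential Monte Carlo samplers for trans-dimensional simulation. *Comput. Statist. Data Anal.*, **52**, 1765–1791. Section and theorem numbers refer to the preprint version.

Karjalainen, J., Lee, A., Singh, S. S. & Vihola, M. (2023). On the forgetting of particle filters. arXiv:2309.08517.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.*, **10**, 1181–1197.

Liu, J., Yassaee, M. H. & Verdú, S. (2019). Sharp bounds for mutual covering. arXiv:1901.00179.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.*, **36**, 546–551.

Vuckovic, J. (2026). Propagation of chaos for nonlinear Markov chains. arXiv:2602.07537.
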